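# An Asymptotic Šidák-type Inequality for Covariance Matrices and Exact Separation Constants for a Two-sample Bootstrap Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far one can improve the power guarantee of the bootstrap test of Chakraborty, Karmakar and Koul for the equality of two $p\times p$ covariance matrices. The main tool is a maximal inequality. For normal data with unit variances and any correlation structure, the Gaussian limit of the sample covariance matrix has expected maximum norm at most $(2+o(1))\sqrt{\log p}$. This is the value for independent coordinates, whereas the union bound gives the constant $2\sqrt2$. For sample sizes $m,n$ with $p\to\infty$ and $\log p=o(m\wedge n)$, we deduce the exact minimax separation in the maximum norm. Relative to the largest variance, it is $c_*\{(1/m+1/n)\log p\}^{1/2}$. Here $c_*=2$ for normal populations, $c_*=\sqrt{2(\kappa-1)}$ for linear models with sub-Gaussian innovations of kurtosis at most $\kappa\ge3$, and $c_*=2\sqrt\kappa$ when these conditions are placed on the marginals only. The bootstrap test attains all three constants when $\log^2p=o(m\wedge n)$. For normal samples of equal size and a known bound on the null variances, we also find the exact separation with no restriction on the growth of $p$.

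*Keywords:* Gaussian maxima, Ghirlanda–Guerra identities, Minimax separation, Multiplier bootstrap.
*2020 MSC:* Primary 62H15, Secondary 60G15, 62C20

## 1. Introduction

Deciding from two independent samples whether two $p$-variate populations share a covariance matrix is among the oldest questions of multivariate analysis. The theory for fixed $p$ can be found in Anderson [1].

For $p$ larger than the sample sizes $m$ and $n$, Li and Chen [14] based a test on the Frobenius norm. Cai, Liu and Xia [2] used the largest studentized entry of the difference of the sample covariance matrices. They proved consistency when some standardized difference exceeds $4\sqrt{\log p}$, and gave a lower bound with an unspecified constant. Chang, Zhou, Zhou and Wang [4] calibrated that statistic by a multiplier bootstrap and replaced 4 by any constant above 2. Chen, Guo and Qiu [7] derived detection boundaries for rare and weak differences.

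Chakraborty, Karmakar and Koul [3] bootstrap the largest entry without studentizing it. Their test, called the CKK test below, permits arbitrary correlation structures. With bounded moments, it is consistent at a maximum norm separation $C\sqrt{(\log p)/m}$ for a sufficiently large $C$. The order cannot be improved, so we ask what the best constant is and whether another test has a smaller one.

Gaussian approximation theorems, including the recent sharp ones of Chernozhukov, Chetverikov, Kato and Koike [9], reduce the critical value to a Gaussian maximum but do not evaluate it. For normal data with unit variances, entry $(j,k)$ has asymptotic variance $1+\Sigma_{jk}^2$. Under strong correlations, such as those simulated in [3], all $p^2$ variances can be close to 2. The union bound and the inequality of Šidák [18] then give only $2\sqrt{2\log p}$, against $2\sqrt{\log p}$ for independent coordinates. Correlation therefore inflates the entries while also making them dependent. We prove that, to first order, the dependence always compensates for the inflation.

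This yields the following constants when $\log p=o(m\wedge n)$. The unit is the largest variance times $\{(1/m+1/n)\log p\}^{1/2}$, tails are sub-Gaussian, and $\kappa\geq 3$ is a fixed kurtosis bound.

| Populations | Sufficient constant implied by [4] | Exact constant |
|---|---|---|
| Normal | $2\sqrt2$ | $2$ |
| Linear model | $2\sqrt{\kappa-1}$ | $\sqrt{2(\kappa-1)}$ |
| Marginal conditions only | $2\sqrt\kappa$ | $2\sqrt\kappa$ |

The CKK test attains the last column when $\log^2p=o(m\wedge n)$. In that range the tests of [2] and [4] need the constant $2\sqrt2$ for normal populations, which amounts to twice as many observations. For normal samples of equal size, the same inequality gives the exact separation for every growth rate of $p$, provided the null variances have a known bound.

The proof of the inequality borrows from spin glass theory. It uses interpolation of a fractional moment as in Guerra [11], and identities of the kind found by Ghirlanda and Guerra [10]. It also uses the idea of Mourrat [15, 16] of handling non-convex interactions at a point of contact with a test function. Mourrat's bounds are asymptotic and rest on the synchronization mechanism of Panchenko [17], hence on ultrametricity; see Chen and Mourrat [6] for recent progress on non-convex models. Here three low order identities and a sum of squares replace synchronization. This gives a finite error bound for an arbitrary set of vectors.

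Section 3 states the inequality, Section 4 applies it to critical values, and Section 5 gives the matching upper and lower bounds. Section 6 discusses limitations. Auxiliary lemmas are in Section 7, and the main proofs are in the Appendix.

## 2. Notation

The samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent, with unknown means and covariance matrices $\Sigma_1,\Sigma_2$. The unbiased sample covariance matrices are $S_1,S_2$. We assume $p\ge3$ and put

$$\mathcal D:=\Sigma_1-\Sigma_2,\quad \hat{\mathcal D}:=S_1-S_2,\quad N:=m\wedge n,\quad L:=\log p,\quad \nu:=(1/m+1/n)^{1/2}.$$

The weights $\lambda_1:=1/(m\nu^2)$ and $\lambda_2:=1/(n\nu^2)$ sum to one. Let $\sigma^2>0$ be the largest diagonal entry of $\Sigma_1$ and $\Sigma_2$, and $\hat\sigma^2$ that of $S_1$ and $S_2$.

We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm. The order $\preceq$ is the positive semidefinite order. Further, $\|Z\|_{\psi_\gamma}:=\inf\{t>0:\mathbb E\exp(|Z/t|^\gamma)\le2\}$. The constant $C$ may change between appearances.

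For a random $p\times p$ array $V$ with finite exponential moments of all orders, define

$$\Lambda(V):=\sup_{w,w'}\ \log\mathbb E\Big(\sum_{j,k}w_jw'_k\,e^{V_{jk}}\Big)^{1/2},$$

where $w,w'$ range over nonrandom probability vectors. If $V$ and $-V$ have the same law, uniform weights give

$$\mathbb E\,e^{\|V\|_\infty/2}\le 2p\,e^{\Lambda(V)}. \tag{2.1}$$

## 3. A maximal inequality for symmetrized Gaussian matrices

Let $s_1,\dots,s_p\in\mathbb R^{d_1}$ and $t_1,\dots,t_p\in\mathbb R^{d_2}$ satisfy $\|s_j\|=1$ and $\|t_j\|\le1$. Let $\Gamma$ be a $d_1\times d_2$ matrix of independent $\mathcal N(0,1)$ variables, and set

$$W_{jk}:=s_j^T\Gamma t_k+s_k^T\Gamma t_j,\qquad \Omega_{jk}:=\|t_j\|^2+\|t_k\|^2 .$$

If the two terms of $W_{jk}$ were independent, its variance would be $\Omega_{jk}$. The true variance can be twice as large. The next theorem says that $\Lambda$ does not register this excess at leading order.

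**Theorem 3.1.** *There is a universal constant $C$ such that, for all $\beta>0$ and every array $V$ as in Section 2 that is independent of $\Gamma$,*

$$\Lambda\Big(V+\beta W-\frac{\beta^2}{2}\Omega\Big)\le\Lambda(V)+C\beta^{4/3}.$$

Let $W^\Sigma$ denote the centered Gaussian matrix with

$$\mathrm{Cov}(W^\Sigma_{jk},W^\Sigma_{j'k'})=\Sigma_{jj'}\Sigma_{kk'}+\Sigma_{jk'}\Sigma_{kj'} .$$

It is the limit in law of $\sqrt m(S_1-\Sigma)$ for normal data with covariance $\Sigma$.

**Corollary 3.1.** *For every correlation matrix $\Sigma$, every $\beta>0$ and every $V$ independent of $W^\Sigma$,*

$$\Lambda(V+\beta W^\Sigma)\le\Lambda(V)+\beta^2/4+C\beta^{4/3}, \tag{3.1}$$

*and $\mathbb E\|W^\Sigma\|_\infty\le2\sqrt L+CL^{1/6}$. The constant $C$ is universal.*

**Remark 1.** For $\Sigma=I_p$, the diagonal of $W^\Sigma$ consists of $p$ independent $\mathcal N(0,2)$ variables, whose maximum is $(2+o_P(1))\sqrt L$. Thus the constant 2 is sharp, and the identity is least favourable to first order.

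## 4. Test Procedure

We first write the CKK test in matrix form. Let $\tilde X_i:=X_i-\bar X$ and $\tilde Y_i:=Y_i-\bar Y$. With independent $\mathcal N(0,1)$ multipliers $e_i$, put

$$\mathcal D^e:=\frac1{m-1}\sum_{i=1}^me_i\Big(\tilde X_i\tilde X_i^T-\frac{m-1}mS_1\Big)-\frac1{n-1}\sum_{i=1}^ne_{m+i}\Big(\tilde Y_i\tilde Y_i^T-\frac{n-1}nS_2\Big).$$

Expanding the jackknife terms shows that the statistics $T_{m,n}$ and $T^{JK}_{m,n}$ of [3] are the vectorized forms of $\sqrt m\,\hat{\mathcal D}/2$ and $\sqrt m\,\mathcal D^e/2$. Hence the CKK test rejects $H_0:\Sigma_1=\Sigma_2$ when $\|\hat{\mathcal D}\|_\infty>\hat c_\alpha$, where $\hat c_\alpha$ is the conditional $(1-\alpha)$ quantile of $\|\mathcal D^e\|_\infty$. The level $\alpha\in(0,1)$ is fixed.

Fix $\kappa\ge3$ and $K\ge\sqrt\kappa$. Call a random variable $\xi$ of variance $v$ *regular* if

$$\mathbb E(\xi-\mathbb E\xi)^4\le\kappa v^2,\qquad \mathbb Ee^{u(\xi-\mathbb E\xi)}\le e^{K^2vu^2/2}\quad\text{for all }u\in\mathbb R .$$

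We consider three classes of populations, each with its own constant $c_*$.

(a) Every coordinate is regular. Here $c_*:=2\sqrt\kappa$.

(b) An observation has the form $\mu+A\xi$, where $A$ has $p$ rows and finitely many columns, and the coordinates of $\xi$ are independent, standardized and regular. Here $c_*:=\sqrt{2(\kappa-1)}$.

(c) The population is normal. Here $c_*:=2$.

Class (c) is contained in (b), and (b) in (a). None of them restricts the covariance matrix.

**Theorem 4.1.** *Fix one of the classes (a)–(c) and $\epsilon>0$, and let $p\to\infty$. The following hold uniformly over all pairs of populations in the class, whether or not $H_0$ is true.*

*(i) If $L=o(N)$, then $\mathbb P\big(\|\hat{\mathcal D}-\mathcal D\|_\infty>(c_*+\epsilon)\sigma^2\nu\sqrt L\big)\to0$.*

*(ii) If $L^2=o(N)$, then $\mathbb P\big(\hat c_\alpha>(c_*+\epsilon)\sigma^2\nu\sqrt L\big)\to0$.*

For normal samples of equal size, the null distribution can be bounded with no growth condition. For $x\ge0$, define

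$$\mathcal I(x):=\sup_{0\le\theta<1}\frac{\theta x+\log(1-\theta^2)}2=\frac12\Big(\sqrt{1+x^2}-1-\log\frac{1+\sqrt{1+x^2}}2\Big),$$

and let $x_{n,p}>0$ solve $(n-1)\mathcal I(x_{n,p})=L$.

**Theorem 4.2.** *Let $m=n\ge2$, and let the populations be normal with $\Sigma_1=\Sigma_2$. For a universal $C$ and all $\epsilon>0$,*

$$\mathbb P\big(\|\hat{\mathcal D}\|_\infty>(1+\epsilon)\sigma^2x_{n,p}\big)\le p^{-1}+2\exp\big(CL^{2/3}-\epsilon L\big).$$

**Remark 2.** As $n\to\infty$, we have $x_{n,p}=(2+o(1))\nu\sqrt L$ if $L/n\to0$, and $x_{n,p}=(2+o(1))L/n$ if $L/n\to\infty$.

## 5. Consistency and Lower Bounds

Let $\mathcal M(c)$ consist of the pairs of populations in the chosen class with $\|\mathcal D\|_\infty\ge c\,\sigma^2\nu\sqrt L$.

**Theorem 5.1.** *Fix one of the classes (a)–(c). Suppose that $p\to\infty$ and $L=o(N)$.*

*(i) Let $0<\epsilon<c-c_*$. The test that rejects when $\|\hat{\mathcal D}\|_\infty>(c_*+\epsilon)\hat\sigma^2\nu\sqrt L$ has size tending to zero over the class. Its power tends to one uniformly over $\mathcal M(c)$.*

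*(ii) If $c>c_*$ and $L^2=o(N)$, the power of the CKK test tends to one uniformly over $\mathcal M(c)$.*

*(iii) If $c<c_*$, there is a null law $\mathbb P_0$ in the class, with $\Sigma_1=\Sigma_2=I_p$, such that every sequence of tests $\varphi$ satisfies*

$$\inf_{\mathcal M(c)}\mathbb E\varphi\le\mathbb E_0\varphi+o(1).$$

**Remark 3.** Part (ii) concerns power. The asymptotic level of the CKK test is given by Corollary 4.1 of [3] under the conditions stated there, which include comparable sample sizes and $\log^7(pN)=o(N)$. Our null laws in (iii) satisfy the moment and non-degeneracy conditions of [3]. Wherever that level result applies, the CKK test is therefore minimax with the exact constant. For class (a) the upper bound is a union bound, while (b) and (c) require Theorem 3.1.

The studentized tests do not share this property.

**Proposition 5.1.** *Let $p\to\infty$ and $L^2=o(N)$. Take normal populations with $\Sigma_2=I_p$ and $\Sigma_1=\mathrm{diag}(1+c\nu\sqrt L,1,\dots,1)$, where $0<c<2\sqrt2$. For each of the tests of [2] and [4], the power is at most $o(1)$ plus the rejection probability of that test in dimension $p-1$ under the normal null with identity covariance.*

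By Theorem 5.1(ii), the CKK test detects this alternative whenever $c>2$. The comparison is specific to the unstandardized separation used in [3].

The last result covers every growth rate of the dimension.

**Theorem 5.2.** *Let $m=n\to\infty$ and $p\to\infty$, and let the populations be normal. Consider the null hypothesis that $\Sigma_1=\Sigma_2$ and $\sigma^2\le1$. The alternative is $\|\mathcal D\|_\infty\ge c\,x_{n,p}$, with no bound on the variances.*

*(i) If $0<\epsilon<c-1$, both error probabilities tend to zero uniformly for the test that rejects when*

$$\|\hat{\mathcal D}\|_\infty>(1+\epsilon)x_{n,p}\quad\text{or}\quad\hat\sigma^2>2+8L/(n-1).$$

*(ii) If $c<1$, the worst-case power of every test is at most $o(1)$ plus its rejection probability when both populations are $\mathcal N(0,I_p)$.*

*(iii) When $\Sigma_1=\Sigma_2=I_p$, the ratio $\|\hat{\mathcal D}\|_\infty/x_{n,p}$ tends to one in probability.*

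## 6. Discussion

Over the classes (a)–(c), the unspecified constant in the consistency theorem of [3] can be replaced by an explicit one, and no test can lower it. The conclusions are first order. The constant in Theorem 3.1 has not been optimized, and we claim no gain over the union bound for moderate $p$. We also keep $\kappa$ and $K$ fixed, whereas [3] lets the moment bounds diverge. We do not know whether the remainder $L^{1/6}$ in Corollary 3.1 can be made bounded, or how to extend Theorem 4.2 to unequal sample sizes.

## 7. Some Auxiliary Lemmas

**Lemma 7.1.** *Consider $m\ge L$ observations from a centered population of class (a) with variances at most one. Outside an event of probability $O(1/p)$, all mixed sample moments of order at most two are within $C\sqrt{L/m}$ of their expectations. Those of order at most four are within $C(\sqrt{L/m}+L^2/m)$. Here $C$ depends only on $K$.*

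**Proof.** Let $Z_i$ be independent and centered, with $\|Z_i\|_{\psi_\gamma}\le1$ and $0<\gamma\le1$. Theorem 3.1 of Kuchibhotla and Chakrabortty [13] gives

$$\mathbb P\Big(\Big|\sum_{i\le m}Z_i\Big|>C_\gamma(\sqrt{mt}+t^{1/\gamma})\Big)\le2e^{-t},\qquad t>0 .$$

Products of at most two coordinates have bounded $\psi_1$ norm, and products of at most four have bounded $\psi_{1/2}$ norm. Take $t=5L$ and use a union bound. $\square$

The next lemma uses the smoothing method of Chatterjee [5] and Chernozhukov, Chetverikov and Kato [8].

**Lemma 7.2.** *Fix $\epsilon>0$. Let $U$ be a centered Gaussian $p\times p$ array, and let $U'$ be another random array. Then*

$$\mathbb P(\|U'\|_\infty>x+2\epsilon\sqrt L)\le\mathbb P(\|U\|_\infty>x)+\mathrm{err}\quad\text{for all }x,$$

*with the following error terms.*

*(i) Suppose $U'=\sum_iZ_i$ has the covariance of $U$, where the $Z_i$ are independent and centered, with entries of $\psi_1$ norm at most $\rho_i$. If $\sum_i\rho_i^2=O(1)$ and $\sqrt L\max_i\rho_i\to0$, then $\mathrm{err}=o(1)$.*

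*(ii) Suppose $U'$ is centered Gaussian, with covariances within $\Delta$ of those of $U$. Then $\mathrm{err}=C_\epsilon\Delta$.*

**Proof.** List the entries of an array $y$ and their negatives as $y_a$, $a\le2p^2$. Put

$$b:=\frac{\log(2p^2)}{\epsilon\sqrt L},\qquad F(y):=\frac1b\log\sum_ae^{by_a},\qquad\pi_a(y):=e^{b(y_a-F(y))}.$$

Then $0\le F(y)-\|y\|_\infty\le\epsilon\sqrt L$. Let $g$ increase smoothly from 0 to 1 on $[x+\epsilon\sqrt L,\,x+2\epsilon\sqrt L]$, with $|g^{(k)}|\le C(\epsilon\sqrt L)^{-k}$ for $k\le3$. It suffices to compare the expectations of $g\circ F$.

The absolute second partial derivatives of $g\circ F$ sum to at most $\sup|g''|+2b\sup|g'|\le C_\epsilon$. Gaussian interpolation gives (ii).

The third derivative of $g\circ F$ at $y$ in direction $z$ is at most $C_\epsilon\sqrt L\sum_a\pi_a(y)|z_a|^3$ in absolute value. By Jensen's inequality,

$$\pi_a(y+uz)\le\pi_a(y)\exp\Big\{bu\Big(z_a-\sum_{a'}\pi_{a'}(y)z_{a'}\Big)\Big\},\qquad0\le u\le1 .$$

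Let $z$ be $Z_i$ or its Gaussian counterpart, independent of $y$. Given $y$, the exponent has $\psi_1$ norm at most $Cb\rho_i=o(1)$. By Cauchy–Schwarz, the third order Taylor remainder has mean absolute value at most $C_\epsilon\sqrt L\rho_i^3$. Replacing the $Z_i$ by their Gaussian counterparts one at a time proves (i). $\square$

The lower bounds use a truncated second moment argument, as in Ingster and Suslina [12].

**Lemma 7.3.** *Let $\ell_a:=\log(d\mathbb P_a/d\mathbb P_0)$ for $1\le a\le M$, where $M\to\infty$. Suppose that under $\mathbb P_0$, given some $\sigma$-field, the $e^{\ell_a}$ are pairwise independent with mean one. Suppose also that*

$$\max_a\mathbb E_a\ell_a\le\rho\log M\ \text{ for a fixed }\rho<1,\qquad\max_a\mathrm{Var}_a(\ell_a)=o(\log^2M).$$

*Then the total variation distance between $\mathbb P_0$ and $M^{-1}\sum_a\mathbb P_a$ tends to zero.*

**Proof.** Put $t:=M^{(1+\rho)/2}$ and $T_a:=e^{\ell_a}1\{e^{\ell_a}\le t\}$. By Chebyshev's inequality, $\mathbb E_0(e^{\ell_a}-T_a)=\mathbb P_a(\ell_a>\log t)\to0$ uniformly in $a$. So the conditional mean of $M^{-1}\sum_aT_a$ tends to one in $L^1$. Its conditional variance is at most $t/M\to0$. Hence $M^{-1}\sum_ae^{\ell_a}\to1$ in $L^1(\mathbb P_0)$. $\square$

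## 8. Appendix

### Proof of Theorem 3.1

Fix probability vectors $w,w'$. For $x=(j,k)$, write

$$u_1=s_j,\quad u_2=s_k,\quad v_1=t_j,\quad v_2=t_k,\quad r=u_1^Tu_2,\quad r'=v_1^Tv_2 .$$

Every $O(\cdot)$ in this proof has a universal constant.

**Step 1. Interpolation.** Let $\tau\in[0,1]$ and $z\in\mathbb R$, and let $h,h'$ be positive semidefinite $2\times2$ matrices. Take centered Gaussian vectors $(g_1,g_2)$ and $(g_1',g_2')$ with covariances $h\otimes I_{d_1}$ and $h'\otimes I_{d_2}$, independent of each other and of $(V,\Gamma)$. Define

$$\begin{aligned}H(x):={}&V_x+\beta\sqrt\tau\,W_x-\frac{\beta^2\tau}2\Omega_x+\beta^2zr\\&+\sum_{i=1}^2\Big(\beta u_i^Tg_i-\frac{\beta^2}2h_{ii}+\beta v_i^Tg_i'-\frac{\beta^2}2h'_{ii}\|v_i\|^2\Big),\end{aligned}$$

$$Z:=\sum_xw_jw'_ke^{H(x)},\qquad\Phi(\tau,h,h',z):=\frac2{\beta^2}\big\{\log\mathbb EZ^{1/2}-\Lambda(V)\big\}.$$

We must show that $\Phi(1,0,0,0)\le C\beta^{-2/3}$.

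Let $\langle\cdot\rangle$ average over independent draws $x^1,x^2,\dots$ from the probabilities $w_jw'_ke^{H(x)}/Z$. Put

$$\mathbf Ef:=\mathbb E\big[Z^{1/2}\langle f\rangle\big]\big/\mathbb EZ^{1/2},$$

and let $\mathbf{Var}$ and $\mathbf{Cov}$ refer to this probability measure. For two draws, define the $2\times2$ matrices

$$Q^{\ell\ell'}_{ii'}:=u_i(x^\ell)^Tu_{i'}(x^{\ell'}),\qquad R^{\ell\ell'}_{ii'}:=v_i(x^\ell)^Tv_{i'}(x^{\ell'}).$$

The matrices $\bar Q:=\mathbf EQ^{12}$ and $\bar R:=\mathbf ER^{12}$ are averages of Gram matrices. They are positive semidefinite, with traces at most 2. Also put $\bar r:=\mathbf Er$, $\bar r':=\mathbf Er'$ and

$$B(Q,R):=Q_{11}R_{22}+Q_{22}R_{11}+Q_{12}R_{21}+Q_{21}R_{12},\qquad J:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For fixed indices, $\mathrm{Cov}(W_{x^1},W_{x^2})=B(Q^{12},R^{12})$ and $\mathrm{Var}(W_x)=\Omega_x+2rr'$.

Suppose the covariance of the Gaussian part of $H$ changes at rate $\dot c$, and its deterministic part at rate $\dot\mu$. The Gaussian interpolation formula shows that $2\log\mathbb EZ^{1/2}$ changes at rate

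$$\mathbf E\big[\dot\mu(x^1)+\tfrac12\dot c(x^1,x^1)-\tfrac14\dot c(x^1,x^2)\big].$$

Therefore, with one-sided derivatives at the boundary,

$$\partial_\tau\Phi=\mathbf E(rr')-\tfrac14\mathbf EB(Q^{12},R^{12}),\qquad\nabla_h\Phi=\tfrac12\bar rJ-\tfrac14\bar Q,\qquad\nabla_{h'}\Phi=\tfrac12\bar r'J-\tfrac14\bar R. \tag{8.1}$$

At $\tau=0$, condition on $g$ and $g'$. They multiply $w$ and $w'$ by random factors, giving total masses $M_1,M_2$ of mean one. Since $\mathbb E\sqrt{M_1M_2}\le1$, the definition of $\Lambda(V)$ gives $\Phi(0,h,h',z)\le|z|$. Moreover,

$$\langle B(Q^{12},R^{12})\rangle=\|\langle u_1v_2^T+u_2v_1^T\rangle\|_F^2\ge0,$$

so $\partial_\tau\Phi\le1$. Hence

$$\Phi\le\tau+|z|. \tag{8.2}$$

This settles the case $\beta\le1$. From now on, let $\beta>1$ and $\eta:=\beta^{-2/3}$.

**Step 2. A penalized maximum.** For $\omega>0$, consider

$$\Psi:=\Phi(\tau,h_0+aa^T,h',z)-\omega\tau-\eta\,\mathrm{tr}(h_0+h')-\|a-\sqrt\eta I_2\|_F^2-z^2/\eta,$$

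where $h_0\succeq0$ and $a$ is an arbitrary real $2\times2$ matrix. By (8.2) and continuity, $\Psi$ attains its maximum over $(\tau,h_0,h',a,z)$. Steps 2–4 show that at any maximizer

$$\partial_\tau\Phi\le C_0\eta, \tag{8.3}$$

with $C_0$ universal, and in particular independent of $\omega$.

Any positive semidefinite matrix may be added to $h_0$ or to $h'$. Thus both gradients in (8.1) are $\preceq\eta I_2$, that is,

$$\bar Q+4\eta I_2\succeq2\bar rJ,\qquad\bar R+4\eta I_2\succeq2\bar r'J. \tag{8.4}$$

Stationarity in $a$ gives $(I_2-\nabla_h\Phi)a=\sqrt\eta I_2$. Since $\|\nabla_h\Phi\|\le1$, the matrix $a$ is invertible and $\|a^{-1}\|\le2/\sqrt\eta$.

We next use the second order conditions. If $H$ is replaced by $H+\theta Y$, then

$$\frac{d^2}{d\theta^2}\,2\log\mathbb EZ^{1/2}\Big|_{\theta=0}=\mathbf E\big(\langle Y^2\rangle-\langle Y\rangle^2\big)+\tfrac12\mathbf{Var}\langle Y\rangle\ge\tfrac12\mathbf{Var}\,Y. \tag{8.5}$$

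Varying $z$ corresponds to $Y=\beta^2r$. Hence

$$\mathbf{Var}\,r\le4/(\beta^2\eta)=4\eta^2. \tag{8.6}$$

To vary $a$, write $g_i=g_i^0+\sum_la_{il}\gamma_l$. Here $g^0$ has covariance $h_0\otimes I_{d_1}$, and $\gamma_1,\gamma_2$ are independent standard normal vectors. For $i,i'\in\{1,2\}$, put

$$Y_{ii'}(x):=\beta^{-1}\sum_{l=1}^2(a^{-1})_{li'}\,u_i^T\gamma_l .$$

Move $a$ in the direction $b$ whose $i$th row is the $i'$th column of $a^{-1}$ and whose other row is zero. The random part of $H$ then moves in direction $\beta^2Y_{ii'}$, and $\|b\|_F^2\le4/\eta$. The terms $h_{ii}$ in $H$ contribute $-\|b\|_F^2$ to the second derivative of $\Psi$, and the penalty contributes $-2\|b\|_F^2$. By (8.5),

$$\mathbf{Var}\,Y_{ii'}\le6\|b\|_F^2/\beta^2\le24\eta^2. \tag{8.7}$$

**Step 3. Three identities and a sum of squares.** For fixed indices, $\mathrm{Cov}(Y_{ii'}(x^1),H(x^\ell))=Q^{1\ell}_{ii'}$. Let $f$ be a nonrandom function of $x^1,\dots,x^d$. Gaussian integration by parts in $\gamma_1,\gamma_2$ gives

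$$\mathbf E[fY_{ii'}(x^1)]=\mathbf E\Big[f\Big\{\sum_{\ell=1}^dQ^{1\ell}_{ii'}-\big(d-\tfrac12\big)Q^{1,d+1}_{ii'}\Big\}\Big],$$

where the last term comes from the factor $Z^{1/2-d}$. In particular, $\mathbf E(Y_{ii'}(x^1)-Q^{11}_{ii'})=-\bar Q_{ii'}/2$.

Write $\hat Q^{\ell\ell'}:=Q^{\ell\ell'}-\bar Q$. Each entry of $Q^{11}$ equals 1 or $r$, so (8.6) and (8.7) imply

$$\Big|\mathbf E\Big[f\Big\{\sum_{\ell=2}^d\hat Q^{1\ell}_{ii'}-\big(d-\tfrac12\big)\hat Q^{1,d+1}_{ii'}\Big\}\Big]\Big|=\big|\mathbf{Cov}(f,\,Y_{ii'}(x^1)-Q^{11}_{ii'})\big|\le7\eta(\mathbf Ef^2)^{1/2}. \tag{8.8}$$

First consider the antisymmetric part $A^{\ell\ell'}:=(Q^{\ell\ell'}_{12}-Q^{\ell\ell'}_{21})/2$, which satisfies $A^{\ell'\ell}=-A^{\ell\ell'}$. Expanding $\mathbf E(A^{12}+A^{23}+A^{31})^2\ge0$ gives $\mathbf E(A^{12}A^{13})\le\frac12\mathbf E(A^{12})^2$. Now (8.8), with $d=2$ and $f=A^{12}$, yields

$$\tfrac14\mathbf E(A^{12})^2\le\mathbf E(A^{12})^2-\tfrac32\mathbf E(A^{12}A^{13})\le7\eta\{\mathbf E(A^{12})^2\}^{1/2}.$$

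Consequently $\mathbf E|A^{12}|\le28\eta$.

Next define

$$\delta_1:=\mathbf EB(\hat Q^{12},R^{12}),\qquad\delta_2:=\mathbf EB(\hat Q^{13},R^{12}),\qquad\delta_3:=\mathbf EB(\hat Q^{14},R^{23}).$$

Apply (8.8) with $d=2$ and $f=R^{12}_{3-i,3-i'}$, and sum over $i,i'$. This gives $\delta_1=\frac32\delta_2+O(\eta)$. With $d=3$ and $f=R^{23}_{3-i,3-i'}$, it gives

$$\mathbf EB(\hat Q^{12},R^{23})+\mathbf EB(\hat Q^{13},R^{23})=\tfrac52\delta_3+O(\eta).$$

Transposing both arguments does not change $B$, so the second term on the left equals $\mathbf EB(\hat Q^{31},R^{32})=\delta_2$. The first differs from $\mathbf EB(\hat Q^{21},R^{23})=\delta_2$ by at most $4\mathbf E|A^{12}|$. Thus

$$\delta_2=\tfrac23\delta_1+O(\eta),\qquad\delta_3=\tfrac8{15}\delta_1+O(\eta).$$

On the other hand, expanding the square with independent draws shows that

$$\delta_1-2\delta_2+\delta_3=\mathbf E\Big\|\sum_{i=1}^2\big(\langle u_iv_{3-i}^T\rangle-\langle u_i\rangle\langle v_{3-i}\rangle^T\big)\Big\|_F^2\ge0 .$$

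The centering by $\bar Q$ cancels here because $1-2+1=0$. The left side equals $\delta_1/5+O(\eta)$. Therefore

$$\mathbf EB(Q^{12},R^{12})\ge B(\bar Q,\bar R)-O(\eta). \tag{8.9}$$

**Step 4. Proof of (8.3).** Put $Q^*:=\bar Q+4\eta I_2$ and $R^*:=\bar R+4\eta I_2$. Let $q:=(Q^*_{11}Q^*_{22})^{1/2}$ and $q':=(R^*_{11}R^*_{22})^{1/2}$.

By positive semidefiniteness and (8.4), $q\ge|Q^*_{12}|$ and $q\ge|Q^*_{12}-2\bar r|$. Hence $q\pm Q^*_{12}\ge\max(0,\pm2\bar r)$, and likewise $q'\pm R^*_{12}\ge\max(0,\pm2\bar r')$. The inequality of arithmetic and geometric means gives

$$B(Q^*,R^*)\ge2qq'+2Q^*_{12}R^*_{12}=\sum_{\pm}(q\pm Q^*_{12})(q'\pm R^*_{12})\ge4\bar r\bar r' .$$

Thus $B(\bar Q,\bar R)\ge4\bar r\bar r'-O(\eta)$. By (8.6), $\mathbf E(rr')\le\bar r\bar r'+2\eta$. Substituting these bounds and (8.9) into (8.1) proves (8.3).

**Step 5. Conclusion.** Take $\omega=(C_0+1)\eta$. A maximizer with $\tau>0$ would satisfy $\partial_\tau\Phi\ge\omega$, contrary to (8.3). So the maximum occurs at $\tau=0$, where (8.2) gives $\Psi\le|z|-z^2/\eta\le\eta/4$.

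Evaluating $\Psi$ at $\tau=1$, $h_0=h'=0$, $a=\sqrt\eta I_2$ and $z=0$ gives $\Phi(1,\eta I_2,0,0)\le\omega+\eta/4$. Finally, $\mathrm{tr}\,\nabla_h\Phi\ge-1/2$ everywhere, so

$$\Phi(1,0,0,0)\le\Phi(1,\eta I_2,0,0)+\eta/2\le(C_0+2)\eta .$$

The bound does not depend on $w,w'$, which completes the proof. $\square$

### Proof of Corollary 3.1

Choose unit vectors with $s_j^Ts_k=\Sigma_{jk}$, and let $t_j=s_j$. Then $W$ has the law of $\sqrt2W^\Sigma$, and $\Omega_{jk}=2$. Theorem 3.1 at $\beta/\sqrt2$ is (3.1). For the second claim, use (2.1) and Jensen's inequality with $V=0$ in (3.1) and $\beta=2\sqrt L$. $\square$

### Proof of Theorem 4.1

We may assume that the means vanish and $\sigma=1$. Put

$$U':=\frac1{m\nu}\sum_{i=1}^m(X_iX_i^T-\Sigma_1)-\frac1{n\nu}\sum_{i=1}^n(Y_iY_i^T-\Sigma_2),$$

and let $U$ be centered Gaussian with the same covariance. We first show that, uniformly over the class,

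$$\mathbb P\big(\|U\|_\infty>(c_*+\epsilon)\sqrt L\big)\to0. \tag{8.10}$$

In class (a), each entry of $U$ has variance at most $\kappa$, and the union bound suffices. Class (c) is contained in class (b) with $\kappa=3$, so only (b) remains.

If $X=A\xi$ has covariance $\Sigma$, then

$$\mathrm{Cov}(X_jX_k,X_{j'}X_{k'})=\Sigma_{jj'}\Sigma_{kk'}+\Sigma_{jk'}\Sigma_{kj'}+\sum_i(\mathbb E\xi_i^4-3)A_{ji}A_{ki}A_{j'i}A_{k'i},$$

where the subscripts of $X$ denote coordinates. Let $A_1,A_2$ be the matrices of the two populations. Let $\tilde\Sigma_l\succeq\Sigma_l$ be obtained by raising the diagonal entries of $\Sigma_l$ to one. In the positive semidefinite order, the covariance of $U$ is at most that of

$$\tilde U:=V+\sum_{l=1}^2\sqrt{\lambda_l}\,W^{\tilde\Sigma_l},\qquad V_{jk}:=\sqrt{\kappa-3}\sum_{l,i}\sqrt{\lambda_l}\,\zeta_{li}A_{l,ji}A_{l,ki}.$$

Here the $\zeta_{li}$ are standard normal, and they and the two matrices $W^{\tilde\Sigma_l}$ are mutually independent.

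We have $V_{jk}\le(T_j+T_k)/2$, where $T_j:=\sqrt{\kappa-3}\sum_{l,i}\sqrt{\lambda_l}\,|\zeta_{li}|A_{l,ji}^2$. The variable $T_j$ has mean at most $\sqrt{2(\kappa-3)}$ and is $\sqrt{\kappa-3}$-Lipschitz in $\zeta$. Cauchy–Schwarz and Gaussian concentration give

$$\Lambda(\beta V)\le\max_j\log\mathbb Ee^{\beta T_j/2}\le(\kappa-3)\beta^2/8+C\beta .$$

Two applications of (3.1) now yield

$$\Lambda(\beta\tilde U)\le(\kappa-1)\beta^2/8+C(\beta+\beta^{4/3}).$$

Take $\beta=4\sqrt L/c_*$, so that the first term equals $L$. In law, $\tilde U$ is $U$ plus an independent centered array. By Jensen's inequality and (2.1),

$$\mathbb Ee^{\beta\|U\|_\infty/2}\le2\exp(2L+CL^{2/3}).$$

Markov's inequality bounds the probability in (8.10) by $2\exp(CL^{2/3}-2\epsilon L/c_*)$, which tends to zero.

The summands of $U'$ have entries of $\psi_1$ norm $O(1/(m\nu))$ or $O(1/(n\nu))$. Hence Lemma 7.2(i) applies when $L=o(N)$. Also,

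$$S_1=\frac m{m-1}\Big(\frac1m\sum_iX_iX_i^T-\bar X\bar X^T\Big),$$

and similarly for $S_2$. Lemma 7.1 therefore gives

$$\|\hat{\mathcal D}-\mathcal D-\nu U'\|_\infty=O_P(L/N)=o_P(\nu\sqrt L). \tag{8.11}$$

Since $\epsilon$ is arbitrary, (i) follows.

Given the data, $\mathcal D^e/\nu$ is centered Gaussian. Up to factors $1+O(1/N)$, its covariances are the $(\lambda_1,\lambda_2)$ averages of the empirical covariances of the centered products. These are fixed polynomials in sample moments of order at most four. When $L^2=o(N)$, Lemma 7.1 shows that they are uniformly within $o_P(1)$ of the covariances of $U$. By Lemma 7.2(ii) and (8.10), the conditional probability that $\|\mathcal D^e\|_\infty>(c_*+3\epsilon)\nu\sqrt L$ is $o_P(1)$. This proves (ii). $\square$

### Proof of Theorem 4.2

The supremum defining $\mathcal I(x)$ is attained where $x=2\theta/(1-\theta^2)$. At that $\theta$, the bounds $y\le-\log(1-y)\le y/(1-y)$ give

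$$\frac{\theta^2}{2(1-\theta^2)}\le\mathcal I(x)\le\min\Big(\frac{\theta x}2,\frac{x^2}8\Big). \tag{8.12}$$

By rescaling coordinates, it suffices to treat a correlation matrix $\Sigma=(s_j^Ts_k)$. Put $f:=n-1$. In law,

$$f\hat{\mathcal D}=\sum_{i=1}^f(\xi_i\xi_i^T-\zeta_i\zeta_i^T)=\sum_{i=1}^f(a_ib_i^T+b_ia_i^T),$$

where the $\xi_i,\zeta_i$ are independent $\mathcal N(0,\Sigma)$. The vectors $a_i:=(\xi_i+\zeta_i)/\sqrt2$ and $b_i:=(\xi_i-\zeta_i)/\sqrt2$ are again independent $\mathcal N(0,\Sigma)$. With $y_j:=(b_{1j},\dots,b_{fj})^T$, we may therefore write

$$f\hat{\mathcal D}_{jk}=s_j^T\Gamma y_k+s_k^T\Gamma y_j,$$

where $\Gamma$ is independent of the $y_j$, and each $\|y_j\|^2$ is $\chi^2_f$.

Put $\rho^2:=2f+8L$. Then

$$\mathbb P(\chi^2_f>\rho^2)\le2^{f/2}e^{-\rho^2/4}\le p^{-2}. \tag{8.13}$$

So the event $\mathcal E:=\{\max_j\|y_j\|\le\rho\}$ fails with probability at most $1/p$.

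Let $\theta$ correspond to $x=x_{n,p}$. On $\mathcal E$, condition on the $y_j$ and apply Theorem 3.1 with $V=0$, $t_j=y_j/\rho$, $\beta=\theta\rho$, and weights $w_j=w_j'\propto e^{\theta^2\|y_j\|^2/2}$. This gives

$$\mathbb E\Big[\Big(\sum_{j,k}e^{\theta f\hat{\mathcal D}_{jk}}\Big)^{1/2}\,\Big|\,y\Big]\le e^{C(\theta\rho)^{4/3}}\sum_je^{\theta^2\|y_j\|^2/2}.$$

The last sum has mean $p(1-\theta^2)^{-f/2}=e^{f\theta x/2}$, because $f\mathcal I(x)=L$. By (8.12), $\theta^2\rho^2\le12L$ and $f\theta x/2\ge L$. Markov's inequality and the symmetry $\Gamma\mapsto-\Gamma$ give

$$\mathbb P\big(\|\hat{\mathcal D}\|_\infty>(1+\epsilon)x,\ \mathcal E\big)\le2\exp(CL^{2/3}-\epsilon L).\qquad\square$$

### Proof of Theorem 5.1

Lemma 7.1 gives $\hat\sigma^2/\sigma^2\to1$ in probability, uniformly over the class. Consider an entry where $|\mathcal D_{jk}|$ is largest. By (8.11) and Chebyshev's inequality, $\hat{\mathcal D}_{jk}-\mathcal D_{jk}=o_P(\sigma^2\nu\sqrt L)$. Parts (i) and (ii) now follow from Theorem 4.1.

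For (iii), fix $c'$ with $\max(c,0)<c'<c_*$. In each class we give a null population with identity covariance and $M$ perturbations of it. Each perturbation changes one covariance entry, and its mirror image, by a small amount $\theta$. The number $\iota$ below is the Fisher information for $\theta$.

*Class (c).* Take $\mathcal N(0,I_p)$, and change one variance to $1+\theta$. Here $M=p$ and $\iota=1/2$.

*Class (b).* Choose $\kappa'<\kappa$ with $c'^2<2(\kappa'-1)$. Take independent coordinates equal to $\pm\sqrt{\kappa'}$ with probability $1/(2\kappa')$ each, and to zero otherwise. Multiply the probability mass function by $1+\theta(x_j^2-1)/(\kappa'-1)$. The $j$th variance becomes $1+\theta$. By Hoeffding's lemma, the coordinate is regular whenever $\kappa'\le\kappa(1+\theta)$. Here $M=p$ and $\iota=1/(\kappa'-1)$.

*Class (a).* Take a vector of independent signs, multiplied by one independent scalar that equals $\sqrt\kappa$ with probability $1/\kappa$ and zero otherwise. Its coordinates are regular. For $j<k$, multiply the probability mass function by $1+\theta x_jx_k/\kappa$. The marginals are unchanged, and entry $(j,k)$ becomes $\theta$. Here $M=\binom p2$ and $\iota=1/\kappa$.

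In each case, under the perturbed law, the log likelihood ratio of one observation has mean $(1+o(1))\iota\theta^2/2$ and variance $O(\theta^2)$ as $\theta\to0$.

Put $\delta:=c'\nu\sqrt L$, which tends to zero. Perturb the same entry in the two populations, by $\theta_1=\lambda_1\delta$ and $\theta_2=-\lambda_2\delta$. Then $\|\mathcal D\|_\infty=\delta$ and $\sigma^2\to1$, so the pair eventually lies in $\mathcal M(c)$. Since $m\theta_1^2+n\theta_2^2=c'^2L$,

$$\mathbb E_a\ell_a=(1+o(1))\,\iota c'^2L/2,\qquad\mathrm{Var}_a(\ell_a)=O(L).$$

In all three cases $\mathbb E_a\ell_a/\log M$ has a limit below one.

In classes (b) and (c), the likelihood ratios are independent under the null. In class (a), condition on the scalar factors. The likelihood ratios then have mean one and are pairwise independent, because products of signs over two distinct pairs are independent. Lemma 7.3 completes the proof. $\square$

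### Proof of Proposition 5.1

Both tests reject for large $\max_{j\le k}|\hat t_{jk}|$, where $\hat t_{jk}$ is the difference of the sample covariances divided by its estimated standard error. Their use of the divisors $m,n$ changes the numerators by only $O_P(1/N)$.

By Lemma 7.1, the standard errors are uniformly $(1+o_P(1))\nu$ off the diagonal and $(\sqrt2+o_P(1))\nu$ on it. Hence $|\hat t_{11}|=(c/\sqrt2+o_P(1))\sqrt L$. Apply Lemma 7.2(i) to the rest of the first row, and use (8.11) and a Gaussian union bound. This gives $\max_{k>1}|\hat t_{1k}|\le(\sqrt2+o_P(1))\sqrt L$.

Deleting the first coordinate can only lower either critical value. After deletion, the critical value of [2] is $(2+o(1))\sqrt L$. That of [4] is a conditional quantile of the largest absolute value among $p(p-1)/2$ Gaussian variables. By Lemma 7.1, their covariance matrix is entrywise within $o_P(1)$ of the identity. So this quantile is at least $(2-o_P(1))\sqrt L$, by Lemma 7.2(ii).

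Since $c/\sqrt2<2$, no entry of the first row exceeds the critical value, with probability tending to one. On that event, rejection implies rejection by the test on coordinates $2,\dots,p$, where the null holds. $\square$

### Proof of Theorem 5.2

Write $x=x_{n,p}$ and $f=n-1$. By (8.12),

$$x\ge\max\big(2L/f,\sqrt{8L/f}\big). \tag{8.14}$$

Every entry of $\hat{\mathcal D}$ is unbiased, with standard deviation at most $2\sigma^2/\sqrt f$.

(i) The size tends to zero by Theorem 4.2 and (8.13). Under an alternative with $\sigma^2>2(2+8L/f)$, the second rejection condition holds with probability at least $\mathbb P(\chi^2_f>f/2)\to1$. Under any other alternative, (8.14) shows that each entry has standard deviation $o(x)$. Chebyshev's inequality at the largest entry of $\mathcal D$ then gives the claim.

(ii) We may assume $c>0$. Choose $\theta\in(0,1)$ with $2\theta/(1-\theta^2)=cx$. Starting from two $\mathcal N(0,I_p)$ populations, let $\mathbb P_j$ change the $j$th variances to $1/(1-\theta)$ and $1/(1+\theta)$, respectively. Then $\|\mathcal D\|_\infty=cx$, and

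$$\ell_j=\frac\theta2\sum_{i=1}^n(X_{ij}^2-Y_{ij}^2)+\frac n2\log(1-\theta^2).$$

These variables are independent under the null. By convexity of $\mathcal I$,

$$\mathbb E_j\ell_j=n\,\mathcal I(cx)\le cLn/f .$$

By (8.12), $y:=\theta^2/(1-\theta^2)\le2L/f$. Therefore

$$\mathrm{Var}_j(\ell_j)=ny(1+2y)=O(L+L^2/n)=o(L^2).$$

Lemma 7.3 applies with $M=p$.

(iii) Under $\mathbb P_j$ we have $\sigma^2\le1+x$, so (8.14) gives $\hat{\mathcal D}_{jj}=(c+o_P(1))x$. The mixture of the $\mathbb P_j$ approaches the null law in total variation. Hence $\|\hat{\mathcal D}\|_\infty\ge(c-o_P(1))x$ under the null, for every $c<1$. Theorem 4.2 supplies the matching upper bound. $\square$
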